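# A Square-Root Law for Recombination in the Maximization of Monotone Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much uniform recombination can speed up evolutionary algorithms for monotone submodular maximization (SM), in which $\kappa$ of $n$ elements are chosen to maximize an objective $f$. We analyze a gene pool algorithm whose selection sees only the value and the size of each individual. For every monotone submodular $f$ and all budgets $\kappa$ at once, it reaches ratio $1-1/e-\epsilon$ after $O(\sqrt{\kappa}\ln^{3/2}(n)/\epsilon^3)$ generations, using $n\cdot\mathrm{poly}(\ln n,1/\epsilon)$ queries in total. In contrast, every mutation-only algorithm with polynomially many individuals needs $\Omega(\kappa/\ln n)$ generations. We also show that $\Omega(\sqrt{\kappa/\ln n})$ generations are necessary with uniform recombination, for any number of parents and any selection rule. The quadratic advantage of recombination, classically known for additive fitness, therefore holds for the whole class of monotone submodular functions, at the optimal approximation ratio.

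## 1 Introduction

Let $U$ be a ground set of $n\ge2$ elements. A function $f:2^U\to\mathbb R_{\ge0}$ is *monotone* if adding an element never lowers its value. It is *submodular* if the gain from adding a fixed element never grows as the set grows. These functions model coverage, influence and summarization. Viewed as fitness landscapes, they allow interactions of every order between genes, provided that returns diminish.

**Problem 1 (Submodular Maximization (SM)).** *Given a value oracle for a monotone submodular $f$ with $f(\emptyset)=0$ and a budget $\kappa$, find a set of at most $\kappa$ elements whose value is as close as possible to $\mathrm{OPT}_\kappa=\max_{|X|\le\kappa}f(X)$.*

The greedy algorithm has ratio $1-1/e$ [Nemhauser et al., 1978], and no better constant is possible with polynomially many queries [Nemhauser and Wolsey, 1978].

Evolutionary algorithms match this ratio. Pareto optimization (PO) keeps a pool of sets that trade value against size, and improves the pool by mutation [Friedrich and Neumann, 2014; Qian et al., 2015]. Crawford [2021] showed that PO comes within $O(\epsilon)$ of the greedy ratio for all $\kappa<P$ in $O(nP\ln(1/\epsilon))$ queries. The same paper introduced biased Pareto optimization (BPO), which favors parents near a slowly growing size bound and uses $O(n\ln(P)\ln(1/\epsilon))$ queries.

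These analyses find a greedy-like run inside the evolutionary process, with one useful element added per parent-to-child step. Even if all offspring are evaluated in parallel, that takes $\kappa$ generations. The usual argument for recombination is that it lets a population acquire many useful genes at once. For additive fitness, this reduces the number of generations to about its square root. For submodular fitness the argument breaks down: genes that are useful separately may be redundant together, and much of the variation in fitness may not be passed on to offspring. This paper shows that the square-root law holds nevertheless.

### 1.1 Contributions

An algorithm called Gene Pool Pareto Optimization (GPO) is analyzed. It consists of uniform recombination, mutation, and a smoothed truncation selection under a growing size bound. With probability $1-\epsilon$, GPO reaches ratio $1-1/e-O(\epsilon)$ for every $\kappa<P$, and it does so for budget $\kappa$ within $O(\sqrt\kappa\ln^{3/2}(n)/\epsilon^3)$ generations. The total number of individuals is nearly linear in $n$. This is Theorem 1.

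The main new tool is Lemma 4. It bounds the total variance of the selection score, including the non-additive part, by the progress of a diluted copy of the population.

Theorem 2 gives the corresponding lower bounds. Mutation-only algorithms, including any parallel version of PO or BPO, need $\Omega(\kappa/\ln n)$ generations. Uniform recombination needs $\Omega(\sqrt{\kappa/\ln n})$ generations, even if the selection rule knows the optimum. To our knowledge, this is the first worst-case polynomial separation between recombination and mutation for SM, and GPO is the first estimation-of-distribution algorithm shown to reach the optimal ratio for SM.

### 1.2 Additional Related Work

Growing size bounds also appear in the mutation-based algorithms of Neumann and Witt [2023] and Neumann and Rudolph [2024]. Wigney and Neumann [2026] treat several constraints in one run. Qian et al. [2020] added recombination to PO. They proved that it keeps the guarantee of PO and helps on particular instances. Crossover is also known to help on benchmark functions [Jansen and Wegener, 2002; Sudholt, 2017] and on shortest paths [Doerr et al., 2012].

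The square-root law for additive fitness goes back to Mühlenbein and Schlierkamp-Voosen [1993]; see also MacKay [2003, Chapter 19]. Droste [2006] and Witt [2019] proved rigorous versions, and Badkobeh et al. [2014] proved parallel lower bounds for mutation. Theorem 2 is a short argument in this tradition. Kanade [2011] showed that recombination can simulate parallel learning algorithms in the evolvability model.

The update in GPO is a form of population-based incremental learning [Baluja, 1994], its rising threshold resembles the cross-entropy method [Rubinstein, 1999], and its growing size bound is taken from BPO. The analysis uses two known ideas. Updates of this type do not decrease mean fitness [Baum and Eagon, 1967; Akimoto and Ollivier, 2013], and gene frequencies under recombination follow multiplicative weights [Chastain et al., 2014].

Algorithms that may query arbitrary sets solve SM to ratio $1-1/e-\epsilon$ in $O(\ln(n)/\epsilon^2)$ rounds [Balkanski et al., 2019; Ene and Nguyen, 2019]. GPO does not compete with them, and Theorem 2 shows that uniform recombination cannot. A selection rule that inspects the sets could steer a population toward a solution computed by other means. Theorem 1 shows that selection on value and size alone already attains the speed limit of the operator.

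## 2 Algorithms and Theoretical Results

GPO is described and analyzed in Section 2.1, and the lower bounds are proven in Section 2.2. The lemmas are proven in the appendix.

**Definitions and Notation.**

(i) Write $X+i=X\cup\{i\}$ and $\Delta f(X,i)=f(X+i)-f(X)$. It is assumed that $f$ is not identically zero.

(ii) For $x\in[0,1]^U$, $X\sim x$ means that $X$ contains each $i$ independently with probability $x_i$. Expectation under this law is $\mathbb E_x$, and $|x|=\sum_ix_i$. The multilinear extension $F(x)=\mathbb E_x[f]$ is nondecreasing, and its partial derivatives are nonincreasing in every coordinate [Calinescu et al., 2011].

(iii) Let $\sigma(z)=1/(1+e^{-z})$. Then $\sigma'=\sigma(1-\sigma)\le1/4$ and $|\sigma''|\le\sigma'$. Integrating gives, for all real $y,z$,
$$\sigma'(z)(1-e^{-y})\le\sigma(z+y)-\sigma(z)\le\sigma'(z)(e^y-1).\tag{1}$$

(iv) A *genetic algorithm* starts with $\emptyset$ and creates sets, called individuals, in generations. For each new individual it chooses a probability distribution over individuals of earlier generations, and two rates $\nu,\delta\in[0,1]$. Each element independently copies its membership from a parent drawn from that distribution (*uniform recombination*). Then, independently, each absent element is inserted with probability $\nu$ and each present element is deleted with probability $\delta$ (*mutation*). The algorithm is *mutation-only* if the distribution is always supported on one parent.

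(v) The parameter $\epsilon$ is at most a sufficiently small absolute constant, and $1/\epsilon$ is an integer. The notation $O(\cdot)$ hides only absolute constants.

### 2.1 Gene Pool Pareto Optimization (GPO)

#### 2.1.1 Description of GPO

Like PO, GPO maintains a pool $\mathcal S$ of the nondominated sets of size less than $P$ among all sets evaluated so far. The best value in $\mathcal S$ under a given size bound therefore never decreases.

Let $L=\lceil2\log_2(2n)\rceil$ and $k_0=L/\epsilon^4$. Budgets up to $k_0$ are handled by mutation. After that, *phase* $k$ handles the budgets in $(k/2,k]$. It reads an estimate $V$ of the optimum from the pool and sets
$$r=\frac{\sqrt{kL}}{\epsilon},\qquad s=V\sqrt{\frac Lk},\qquad H=\Big\lceil\frac{rL}{\epsilon}\Big\rceil,\qquad T=\frac H\epsilon,$$
$$d=\frac kT,\qquad \nu=\frac{\epsilon d}{n},\qquad p=\nu r,\qquad N=\Big\lceil\frac{nL^7}{\epsilon^{15}\sqrt k}\Big\rceil.$$
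Given a size bound $m$ and a value threshold $\theta$, an individual $X$ has breeding weight
$$w_{m,\theta}(X)=\sigma\Big(\frac{f(X)-\theta}{s}\Big)\,\sigma\Big(\frac{m-|X|}{r}\Big).$$
This is a smoothed indicator that $X$ dominates the point $(m,\theta)$.

> **Algorithm 1:** GPO$(f,P,\epsilon)$, where $P\le n+1$
>
> 1. $\mathcal S\gets\{\emptyset\}$, $B\gets\emptyset$.
> 2. Repeat $\min\{k_0,P-1\}$ times: evaluate $nL/\epsilon$ offspring of $B$, each made by inserting every element with probability $1/n$. Replace $B$ by a best offspring of size $|B|+1$, if there is one.
> 3. **for** $k=2k_0,4k_0,\dots$ **while** $k/2<P-1$:
> 4. &emsp; $V\gets4\max\{f(X):X\in\mathcal S,\ |X|\le k/2\}$. Stop if $V=0$.
> 5. &emsp; $x\gets p\mathbf 1$, $m\gets\epsilon k$, $\theta\gets0$.
> 6. &emsp; **for** $t=1$ to $T$:
> 7. &emsp;&emsp; $m\gets m+d$.
> 8. &emsp;&emsp; Draw and evaluate independent $X_1,\dots,X_N,Y_1,\dots,Y_N\sim x$.
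> 9. &emsp;&emsp; $\theta\gets\min\{\theta'\ge\theta:\frac1N\sum_lw_{m,\theta'}(Y_l)\le\frac14\}$.
> 10. &emsp;&emsp; $x\gets x+\frac1{2N}\sum_lw_{m,\theta}(X_l)(\mathbf 1_{X_l}-x)$.
> 11. &emsp;&emsp; $x\gets x+\nu(\mathbf 1-x)$.
> 12. **return** $\mathcal S$.

Line 9 raises the threshold until about a quarter of the population is selected. Line 10 adds the selected individuals to the gene pool, and Line 11 is mutation. The vector $x$ is always a convex combination of $\mathbf 0$, $\mathbf 1$ and earlier individuals, so GPO is a genetic algorithm in the sense of (iv).

Two parents per crossover are enough. Suppose that GPO creates $Q$ individuals. Round the parent probabilities to multiples of $2^{-j}$, and place the parents accordingly at the leaves of a complete binary tree of depth $j$. Apply ordinary uniform crossover at each inner node, without querying $f$, and mutate the root. Each element is inherited from an independent uniform leaf, so the law of the whole run changes by at most $nQ^22^{-j}$ in total variation. Taking $j=O(\ln(n/\epsilon))$ costs a logarithmic factor in generations and no extra queries.

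#### 2.1.2 Analysis of GPO for SM

**Theorem 1.** *Let $f$ be monotone submodular with $f(\emptyset)=0$. GPO$(f,P,\epsilon)$ creates and evaluates $O(n\ln^{10}(n)/\epsilon^{18})$ individuals. With probability at least $1-\epsilon$, the following holds for all $\kappa<P$ simultaneously: after $O(\sqrt\kappa\ln^{3/2}(n)/\epsilon^3)$ generations,*
$$\max_{X\in\mathcal S,\,|X|\le\kappa}f(X)\ge\big(1-1/e-O(\epsilon)\big)\,\mathrm{OPT}_\kappa .$$

**Overview of Proof of Theorem 1.** Selection followed by recombination does not lower the mean weight, apart from sampling error. Each increase of $m$ can therefore be exchanged for an increase of $\theta$. The exchange rate is the strength of selection against size divided by the strength of selection for value. If this rate stayed below $(\mathrm{OPT}_\kappa-\theta)/\kappa$, some element of the optimum would keep a selective advantage, and its frequency would eventually exceed one. Hence $d\theta/dm\gtrsim(\mathrm{OPT}_\kappa-\theta)/\kappa$, which gives $1-1/e$.

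This argument takes effect within roughly $\sqrt\kappa$ generations, provided that selection against size stays active. A wide spread of values in the population could switch it off. Submodularity rules out a persistent spread. If an element sometimes has a large gain in the population, then it usually has a large gain in a population diluted by a factor $L$. Variance therefore raises the value of the diluted population, and that value is bounded.

*Proof.* In each generation of Line 2, a given set $B+i$ arises from each offspring with probability at least $1/(en)$. Line 2 therefore performs the greedy algorithm, except with probability $ne^{-L/(e\epsilon)}\le\epsilon^2$. This settles $\kappa\le k_0$.

Now argue by induction over the phases. Fix a phase $k$ and a budget $\kappa\in(k/2,k]$ with $\kappa<P$, and write $\mathrm{OPT}=\mathrm{OPT}_\kappa$. The pool already has ratio at least $1/2$ for budget $k/2$, and $\mathrm{OPT}\le2\,\mathrm{OPT}_{k/2}$. Thus $\mathrm{OPT}\le V\le4\,\mathrm{OPT}$. Since $2L/\epsilon^4\le k<2n$, the parameters satisfy
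$$\frac1\epsilon\le r\le\epsilon k,\qquad \frac1{\epsilon^2}\le\frac Vs\le\epsilon^2k,\qquad \frac{\epsilon^4}{2L^2}\le\frac dr\le\frac{\epsilon^4}{L^2},\qquad \frac{\epsilon^3k}{2L}\le np\le\frac{\epsilon^3k}{L}.\tag{2}$$
In particular $1/n\le p\le1/2$. Also $k2^{-L}\le\epsilon$. Put $\xi=\epsilon d/r$.

Let $x_t$ be the vector from which generation $t$ is drawn, let $m_t,\theta_t$ be the values used on Line 10, and let $\theta_0=0$. Within generation $t$, write
$$u(X)=\sigma\Big(\frac{f(X)-\theta_t}s\Big),\quad v(X)=\sigma\Big(\frac{m_t-|X|}r\Big),\quad v^+(X)=\sigma\Big(\frac{m_t-|X|-1}r\Big).$$
With $X\sim x_t$, define
$$G_t=\mathbb E[uv],\qquad h_t=\mathbb E[u(1-u)v],\qquad q_t=\mathbb E[uv(1-v)],\qquad D_t=\mathrm{Var}(u),$$
$$a_{t,i}=\mathbb E\big[(u(X+i)-u(X))\,v^+(X)\big],\qquad b_t=\mathbb E[u(v-v^+)],$$
$$G_t^-=\mathbb E\big[w_{m_t-(1-2\epsilon)d,\;\theta_{t-1}}\big].$$
Here $h_t/s$ and $q_t/r$ are the strengths of selection on value and on size. The numbers $a_{t,i}$ and $b_t$ are the benefit and the cost of carrying element $i$.

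The first lemma disposes of all sampling error.

**Lemma 1.** *With probability $1-O(\epsilon^2/L)$, both of the following hold throughout the phase.*

*(a) $\frac14-2\xi\le G_t\le\frac14+\xi$ and $G_t^-\ge\frac14-2\xi$. Moreover, some $Y_l$ of generation $t$ has weight at least $1/5$.*

*(b) For all $i$ and $1\le t\le t'\le T+1$, we have $x_{t,i}\ge p/2$ and*
$$x_{t',i}\ge\frac{x_{t,i}}2\prod_{\tau=t}^{t'-1}\Big(1+\frac{a_{\tau,i}}2\Big)\Big(1-\frac{b_\tau}2\Big).$$

Fix a run on which (a) and (b) hold. The remaining lemmas are deterministic statements about that run. Selection against size has an almost constant strength unless $h_t$ or $D_t$ is large.

**Lemma 2.** *For every $t$, $|x_t|\le2k$, and $v^+(X)\ge1/5$ with probability at least $1-2^{-L}$ over $X\sim x_t$. Further,*
$$\tfrac3{16}-O(\epsilon+h_t+D_t)\le q_t\le\tfrac3{16}+O(\epsilon).$$

The next lemma gives the exchange rate between size and value.

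**Lemma 3.** *Let $q_t'=\max\{q_t-4\epsilon,0\}$. Then*
$$\theta_t-\theta_{t-1}\ge\frac{sd}{r}\cdot\frac{q'_t}{h_t+d/r}.$$

Split the phase into $1/\epsilon$ *windows* of $H$ consecutive generations. The size bound grows by $Hd=\epsilon k$ in each window. The last two lemmas bound $D_t$ and $h_t$ on average over a window.

**Lemma 4.** *For every window $W$, $\ \sum_{t\in W}D_t=O(\epsilon H)$.*

**Lemma 5.** *If $\theta''$ is the threshold at the end of window $W$, then*
$$(\mathrm{OPT}-\theta'')\sum_{t\in W}h_t\le\big(\tfrac3{16}+O(\epsilon)\big)\frac{Hs\kappa}{r}.$$

Consider a window in which the threshold moves from $\theta'$ to $\theta''$. Let $\Gamma=\mathrm{OPT}-\theta''$, and suppose that $\Gamma\ge\mathrm{OPT}/e$. Then
$$\lambda:=\frac{s\kappa}{r\Gamma}=\frac{\epsilon V\kappa}{k\Gamma}\in[\epsilon/2,\,4e\epsilon].$$
By Lemma 5 and (2), $\sum_W(h_t+d/r)\le(\frac3{16}+O(\epsilon))H\lambda=O(\epsilon H)$. Lemmas 2 and 4 then give $\sum_Wq'_t\ge(\frac3{16}-O(\epsilon))H$. Each $q'_t$ is at most $\frac3{16}+O(\epsilon)$, so the Cauchy–Schwarz inequality yields
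$$\sum_{t\in W}\frac{q'_t}{h_t+d/r}\ge\frac{\big(\sum_Wq'_t\big)^2}{(\frac3{16}+O(\epsilon))\sum_W(h_t+d/r)}\ge(1-O(\epsilon))\frac H\lambda .$$
By Lemma 3, $\theta''-\theta'\ge(1-O(\epsilon))Hd\,\Gamma/\kappa$. Equivalently,
$$\mathrm{OPT}-\theta''\le\frac{\mathrm{OPT}-\theta'}{1+(1-O(\epsilon))\,\epsilon k/\kappa}.\tag{3}$$

Let $j=\lfloor\kappa/(\epsilon k)\rfloor-3$ and $t=jH$. Either one of the first $j$ windows ends with $\Gamma<\mathrm{OPT}/e$, or (3) applies to all of them. The threshold never decreases and $j\epsilon k/\kappa\ge1-8\epsilon$, so in both cases
$$\theta_t\ge(1-1/e-O(\epsilon))\,\mathrm{OPT}.$$
By Lemma 1(a), generation $t$ contains a set $Y$ with $u(Y),v(Y)\ge1/5$. It satisfies $f(Y)\ge\theta_t-2s\ge\theta_t-8\epsilon^2\,\mathrm{OPT}$ and $|Y|\le m_t+2r\le(j+3)\epsilon k\le\kappa$. This proves the ratio and completes the induction.

The event of Lemma 1 does not depend on $\kappa$, and there are at most $L$ phases. The total failure probability is therefore $O(\epsilon^2)\le\epsilon$. Line 2 reaches budget $\min\{\kappa,k_0\}$ within $\sqrt{\kappa k_0}$ generations and makes $O(nL^2/\epsilon^5)$ queries. Phase $k$ takes $T\le2\sqrt kL^{3/2}/\epsilon^3$ generations and $2NT=O(nL^{17/2}/\epsilon^{18})$ queries. Summing the generations over the phases $k<2\kappa$, and the queries over all phases, gives the stated bounds. ∎

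### 2.2 Lower Bounds on the Number of Generations

The bounds below already hold for an additive objective. The choice of parents and rates may depend arbitrarily on $f$ and on all earlier individuals.

**Theorem 2.** *Let $1\le\kappa\le n/4$, and let $f(X)=|X\cap A|$ with $|A|=\kappa$. Suppose that a genetic algorithm creates at most $Q$ individuals in $g$ generations, and that with probability at least $1/2$ one of them has $|X|\le\kappa$ and $f(X)\ge\mathrm{OPT}_\kappa/2$. Let $\ell=\ln(8Q)$. Then $g\ge\sqrt{\kappa/(8\ell)}$. If the algorithm is mutation-only, then $g\ge\kappa/(40\ell)$.*

*Proof.* Let $Z(X)=|X\cap A|-\kappa|X|/n$. This function is additive, the squares of its coefficients sum to at most $\kappa$, and $Z(\emptyset)=Z(U)=0$. A successful individual has $Z\ge\kappa/4$.

Given its parent distribution and rates, a new individual has independent coordinates. Its mean $Z$-value is $1-\nu-\delta$ times the average $Z$-value of its parents. By Hoeffding's inequality, it deviates from this mean by more than $\sqrt{\kappa\ell/2}$ with probability at most $1/(4Q)$. With probability at least $3/4$ no individual does so, and then all individuals have $|Z|\le g\sqrt{\kappa\ell/2}$. The first bound follows.

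For a single parent, let $\eta=1-|1-\nu-\delta|$. Each coordinate has variance $\nu(1-\nu)$ or $\delta(1-\delta)$, and both are at most $\eta$. Suppose that the parent has $|Z|\le M$, where $M\ge\kappa/8$. By Bernstein's inequality, except with probability $1/(4Q)$ the offspring has
$$|Z|\le(1-\eta)M+\sqrt{2\kappa\eta\ell}+\ell\le M+\frac{\kappa\ell}{2M}+\ell\le M+5\ell .$$
Hence $\kappa/8+5\ell g\ge\kappa/4$. ∎

## 3 Conclusions

For fixed $\epsilon$, budgets $\kappa\le n/4$ and polynomially many individuals, reaching ratio $1-1/e-\epsilon$ for SM takes $\kappa$ generations with mutation alone and $\sqrt\kappa$ generations with uniform recombination, up to factors polylogarithmic in $n$. The faster rate is attained for all budgets at once, with nearly linearly many queries, by selection that sees only value and size.

The exponents in the query bound were not optimized and are much larger than those of BPO, so no practical advantage is claimed for these parameters. Unlike PO, GPO uses numerical values rather than comparisons. It remains open whether hard truncation selection gives the same guarantee.

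## References

- Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. *FOGA*, 2013.
- G. Badkobeh, P. K. Lehre, and D. Sudholt. Unbiased black-box complexity of parallel search. *PPSN*, 2014.
- E. Balkanski, A. Rubinstein, and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. *SODA*, 2019.
- S. Baluja. Population-based incremental learning. Technical report, Carnegie Mellon University, 1994.
- L. E. Baum and J. A. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bulletin of the AMS*, 1967.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.
- E. Chastain, A. Livnat, C. Papadimitriou, and U. Vazirani. Algorithms, games, and evolution. *PNAS*, 2014.
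- V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. *IJCAI*, 2021. arXiv:1908.01230.
- B. Doerr, E. Happ, and C. Klein. Crossover can provably be useful in evolutionary computation. *Theoretical Computer Science*, 2012.
- S. Droste. A rigorous analysis of the compact genetic algorithm for linear functions. *Natural Computing*, 2006.
- A. Ene and H. L. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. *SODA*, 2019.
- D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by multi-objective evolutionary algorithms. *PPSN*, 2014.
- T. Jansen and I. Wegener. The analysis of evolutionary algorithms: a proof that crossover really can help. *Algorithmica*, 2002.
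- V. Kanade. Evolution with recombination. *FOCS*, 2011.
- D. J. C. MacKay. *Information Theory, Inference, and Learning Algorithms*. Cambridge University Press, 2003.
- H. Mühlenbein and D. Schlierkamp-Voosen. Predictive models for the breeder genetic algorithm. *Evolutionary Computation*, 1993.
- G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.
- G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- F. Neumann and G. Rudolph. Archive-based single-objective evolutionary algorithms for submodular optimization. arXiv:2406.13414, 2024.
- F. Neumann and C. Witt. Fast Pareto optimization using sliding window selection. arXiv:2305.07178, 2023.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
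- C. Qian, C. Bian, and C. Feng. Subset selection by Pareto optimization with recombination. *AAAI*, 2020.
- C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. *NeurIPS*, 2015.
- R. Y. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. *Methodology and Computing in Applied Probability*, 1999.
- D. Sudholt. How crossover speeds up building-block assembly in genetic algorithms. *Evolutionary Computation*, 2017.
- L. Wigney and F. Neumann. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068, 2026.
- C. Witt. Upper bounds on the running time of the univariate marginal distribution algorithm on OneMax. *Algorithmica*, 2019.

## 4 Appendix: Algorithms and Theoretical Results

The following form of Freedman's inequality [1975] is used. If a martingale starts at zero, has increments bounded by $c$ in absolute value, and has conditional variances summing to at most $\Sigma$, then its final value exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2\Sigma+2cy/3))$. For independent increments this is Bernstein's inequality.

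### 4.1 One Generation of Selection and Recombination

**Lemma 6.** *Let $w:2^U\to[0,1]$, $x\in(0,1)^U$ and $N\ge2$. Draw $X_1,\dots,X_N\sim x$ independently. Set $\hat x=x+\frac1{2N}\sum_lw(X_l)(\mathbf 1_{X_l}-x)$ and $\bar x=\mathbb E\hat x$. Then:*

*(i) $\bar x_i=x_i\big(1+\frac12\mathbb E_x[w(X+i)-w(X)]\big)$.*

*(ii) $\mathbb E_{\bar x}[w]\ge\mathbb E_x[w]$.*

*(iii) $\mathbb E_{\hat x}[w]-\mathbb E_{\bar x}[w]=M+R$, where $\mathbb EM=0$, $\mathbb EM^2\le1/N$ and $\mathbb E|R|\le3/N$.*

*Proof.* Part (i) holds because $X$ conditioned on $i\in X$ has the law of $X+i$.

For $z\in(0,1)^U$, the products $\chi^z_J(X)=\prod_{i\in J}(\mathbf 1_{i\in X}-z_i)/\sqrt{z_i(1-z_i)}$ form an orthonormal basis under $X\sim z$ [O'Donnell, 2014, Chapter 8]. Expanding $w$ in this basis gives
$$\mathbb E_{z+y}[w]=\sum_{J\subseteq U}c_J(z)\prod_{i\in J}\frac{y_i}{\sqrt{z_i(1-z_i)}},\qquad\sum_{J\ne\emptyset}c_J(z)^2\le\frac14.\tag{4}$$
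Let $\|y\|_z^2=\sum_iy_i^2/(z_i(1-z_i))$. If $\|y\|_z\le1$, then by Cauchy–Schwarz the terms with $|J|\ge2$ have total absolute value at most
$$\tfrac12\big(e^{\|y\|_z^2}-1-\|y\|_z^2\big)^{1/2}\le\tfrac12\|y\|_z^2.\tag{5}$$

Take $z=x$ and $y=\bar x-x$, so that $y_i=\frac12c_{\{i\}}(x)\sqrt{x_i(1-x_i)}$. Let $\alpha=\sum_ic_{\{i\}}(x)^2\le1/4$. The linear terms of (4) sum to $\alpha/2$, and $\|y\|_x^2=\alpha/4$. Part (ii) now follows from (5).

For (iii), let $y^l=w(X_l)(\mathbf 1_{X_l}-x)/(2N)$, $\bar y=\mathbb Ey^l$ and $z^l=x+\sum_{j<l}y^j+(N-l)\bar y$. Then
$$\mathbb E_{\hat x}[w]-\mathbb E_{\bar x}[w]=\sum_{l=1}^N\big(\mathbb E_{z^l+y^l}[w]-\mathbb E_{z^l+\bar y}[w]\big).$$
Condition on $X_1,\dots,X_{l-1}$, which fixes $z=z^l$, and expand the $l$th summand by (4). We have $z_i\ge x_i/2$ and $1-z_i\ge(1-x_i)/2$. The degree-$j$ part for $y^l$ therefore equals
$$\Big(\frac{w(X_l)}N\Big)^j\sum_{|J|=j}c_J(z)\,\mu_J\,\chi^x_J(X_l)$$
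with constants $\mu_J\in[0,1]$. By orthonormality its $L^2$ norm is at most $N^{-j}$. Also $\|\bar y\|_z\le1/N$, so (5) bounds the nonlinear part for $\bar y$ by $N^{-2}$.

The two linear parts differ by a variable with conditional mean zero and variance at most $N^{-2}$. Let $M$ be the sum of these differences. The remaining terms contribute at most $3N^{-2}$ per summand in expected absolute value. ∎

### 4.2 Lemmas Used for the Proof of Theorem 1

**Proof of Lemma 1.** All vectors $x_t$ lie in $(0,1)^U$. The threshold $\theta_t$ is determined by the past and the sets $Y_l$. Conditionally on these, Lemma 6 applies to $w=uv$. Write $\hat x_t,\bar x_t$ for its two vectors and $E_t=M_t+R_t$ for the error in part (iii). From (2) and the choice of $N$,
$$\frac{T}{N\xi^2}\le\frac{16\epsilon^2}{L^{3/2}},\qquad\frac{Np}T\ge\frac{L^{9/2}}{4\epsilon^9}.\tag{6}$$

*Part (a).* By Doob's inequality, all partial sums of the $M_t$ are at most $\xi/4$ in absolute value, except with probability $16T/(N\xi^2)$. By Markov's inequality, $\sum_t|R_t|\le\xi/2$, except with probability $6T/(N\xi)$. Outside these events, $|\sum_{t\in I}E_t|\le\xi$ for every interval $I$.

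The empirical mean on Line 9 and its expectation are continuous decreasing functions of $\theta'$. Choose $O(1/\xi)$ points, including $\pm\infty$, between which the expectation changes by at most $\xi/2$. Hoeffding's inequality at these points shows that the two functions differ by at most $\xi$ everywhere, in all generations, except with probability $O(T/\xi)e^{-N\xi^2/2}$. By (6), all the excluded events together have probability $O(\epsilon^2/L)$.

It follows that $G_t\le\frac14+\xi$ always, and that $G_t\ge\frac14-\xi$ whenever $\theta_t>\theta_{t-1}$. If instead $\theta_t=\theta_{t-1}$, then $G_t\ge G_t^-$.

In the first generation, Markov's inequality and (2) give $|X|\le\epsilon k/2$ with probability at least $1-2\epsilon^2$. Hence $G_1^-\ge\frac12\sigma(\frac12)(1-2\epsilon^2)\ge\frac14$.

A sample from $x_{t+1}$ has the form $X\cup K$, where $X\sim\hat x_t$ and $K\sim\nu\mathbf 1$ are independent. Adding $K$ does not lower $f$, and
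$$\mathbb Ee^{|K|/r}\le\exp\big(n\nu(e^{1/r}-1)\big)\le e^{2\epsilon d/r}.$$
By (1), $\mathbb E\,\sigma(z+(2\epsilon d-|K|)/r)\ge\sigma(z)$ for every $z$. Together with Lemma 6, this gives
$$G_{t+1}^-\ge\mathbb E_{\hat x_t}[w_{m_t,\theta_t}]\ge G_t+E_t.$$
Chain these inequalities from the last generation in which the threshold rose, or from the first generation if it never did. This shows that $G_t$ and $G_{t+1}^-$ are at least $\frac14-2\xi$. The mean weight of the $Y_l$ is then at least $\frac14-3\xi\ge\frac15$.

*Part (b).* For every $X$ and $i$,
$$w(X+i)-w(X)\ge(u(X+i)-u(X))\,v^+(X)-u(X)\,(v(X)-v^+(X)),$$
with equality if $i\notin X$. By Lemma 6(i),
$$\bar x_{t,i}\ge x_{t,i}(1+a_{t,i}/2)(1-b_t/2).\tag{7}$$

Fix $i$. Let $\rho_t=\hat x_{t,i}/\bar x_{t,i}$ as long as $x_{\tau,i}\ge p/2$ for all $\tau\le t$, and let $\rho_t=1$ afterwards. In the first case, $\hat x_{t,i}$ is the average of $N$ conditionally independent variables in $[0,1]$ with mean $\bar x_{t,i}\ge p/4$. So $\rho_t-1$ is a sum of $N$ martingale increments, each bounded by $4/(Np)$ and of conditional variance at most $4/(N^2p)$.

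By Freedman's inequality, an interval $I$ satisfies
$$\Big|\sum_{t\in I}(\rho_t-1)\Big|\le\frac14\sqrt{|I|/T}$$
except with probability $2e^{-Np/(144T)}$. There are at most $nT^2=e^{O(L)}$ pairs $(i,I)$, so by (6) all these bounds hold except with probability $O(\epsilon^2/L)$. Intervals of length one give $\sum_t(\rho_t-1)^2\le1/16$. Since $\ln\rho\ge(\rho-1)-(\rho-1)^2$ for $\rho\ge3/4$, we obtain $\prod_{t\in I}\rho_t\ge e^{-5/16}\ge1/2$ for every $I$.

Suppose that $x_{\tau,i}\ge p/2$ for all $\tau\le t$. We have $b_\tau\le1/(4r)$ and $\nu=p/r\le1/(2r)$. So for these $\tau$, (7) gives
$$x_{\tau+1,i}\ge(1-1/r)\,\rho_\tau\,x_{\tau,i}+p/r.$$
Unroll this recursion from $x_{1,i}=p$. It bounds $x_{t+1,i}$ below by $p$ times a convex combination of products of $\rho$ over intervals. Hence $x_{t+1,i}\ge p/2$, and by induction the floor holds throughout. The product bound follows from (7) and $x_{\tau+1,i}\ge\rho_\tau\bar x_{\tau,i}$. ∎

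**Proof of Lemma 2.** By Lemma 1, $\mathbb Ev\ge G_t\ge1/5$. Suppose that $|x_t|>2k$. Chebyshev's inequality then gives $|X|\ge3k/2$ except with probability $8/k$. Since $m_t\le(1+\epsilon)k$ and $r\le\epsilon k$, it follows that $\mathbb Ev\le8/k+e^{-1/(4\epsilon)}<1/5$, a contradiction.

Thus $\mathrm{Var}|X|\le2k$. By Bernstein's inequality, $|X|$ is within $3\sqrt{kL}=3\epsilon r$ of $|x_t|$, except with probability $2^{-L}$. In that case $v$ and $v^+$ are within $\epsilon$ of the constant $\bar v=\sigma((m_t-|x_t|)/r)$.

From $uv\le v\le uv+(1-u)$ we get
$$\tfrac14-O(\epsilon)\le\bar v\le\tfrac14+\mathbb E[1-u]+O(\epsilon).$$
This proves the claim about $v^+$. Since $q_t=G_t(1-\bar v)\pm O(\epsilon)$, it also gives
$$\tfrac3{16}-\mathbb E[1-u]-O(\epsilon)\le q_t\le\tfrac3{16}+O(\epsilon).$$
Finally, $\mathbb Eu\ge1/5$ and
$$\mathbb E[u]\,\mathbb E[1-u]=\mathbb E[u(1-u)]+D_t\le5h_t+2^{-L}+D_t.$$
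Hence $\mathbb E[1-u]=O(\epsilon+h_t+D_t)$. ∎

**Proof of Lemma 3.** Let $y=(\theta_t-\theta_{t-1})/s\ge0$ and $z=(1-2\epsilon)d/r$. By (1), the two factors of the weight defining $G_t^-$ are at most $u+u(1-u)(e^y-1)$ and $v-v(1-v)(1-e^{-z})$. Therefore
$$G_t-3\xi\le G_t^-\le G_t+h_t(e^y-1)-q_t(1-e^{-z}).$$
We have $1-e^{-z}\ge(1-3\epsilon)d/r$, $q_t\le1/4$ and $\xi=\epsilon d/r$. It follows that $h_t(e^y-1)\ge q_t'd/r$. Using $\ln(1+\omega)\ge\omega/(1+\omega)$ and $q'_t\le1$ gives $y\ge(d/r)\,q_t'/(h_t+d/r)$. ∎

**Proof of Lemma 4.** Let $g_{t,i}=\partial_iF(x_t/L)$ be the gain of $i$ in the diluted population. For $K\sim x_t/L$ we have $\mathbb E\,\Delta f(K,i)\le g_{t,i}$, so $\Delta f(K,i)>2g_{t,i}$ with probability at most $1/2$.

A sample $X\sim x_t$ can be coupled to contain $L$ independent copies of $K$. By submodularity, $\Delta f(X,i)$ is at most the gain of $i$ on each copy. Hence
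$$\Pr\big(\Delta f(X,i)>2g_{t,i}\big)\le2^{-L}.\tag{8}$$

The Poincaré inequality for product measures [O'Donnell, 2014, Chapter 8] states that
$$D_t\le\sum_ix_{t,i}\,\mathbb E\big[(u(X+i)-u(X))^2\big].$$
Outside the exceptional events of (8) and Lemma 2, we have $0\le u(X+i)-u(X)\le g_{t,i}/(2s)$ and $1\le5v^+(X)$. Since $|x_t|2^{-L}=O(\epsilon)$, this gives
$$D_t\le\frac5{2s}\sum_ix_{t,i}\,a_{t,i}\,g_{t,i}+O(\epsilon).\tag{9}$$

Split $W$ into $O(H/r)$ blocks of at most $r$ consecutive generations, and fix a block $[t_0,t_1]$. For an element $i$, put $\Pi_t=\prod_{\tau=t_0}^{t-1}(1+a_{\tau,i}/2)$. Since $b_\tau\le1/(4r)$, the factors $1-b_\tau/2$ in the block have product at least $7/8$. Lemma 1(b) therefore gives $x_{\tau,i}\le3x_{t,i}\Pi_\tau/\Pi_t$ for $t_0\le\tau\le t\le t_1$. Now $\Pi_\tau a_{\tau,i}=2(\Pi_{\tau+1}-\Pi_\tau)$ and $a_{t,i}\le1$, so
$$\sum_{\tau=t_0}^tx_{\tau,i}\,a_{\tau,i}\le6x_{t,i}\frac{\Pi_{t+1}}{\Pi_t}\le9x_{t,i}.$$

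Define vectors $z_t$ by $z_{t_0-1}=\mathbf 0$ and $z_{t,i}=z_{t-1,i}+x_{t,i}a_{t,i}/(9L)$. The last display says that $z_{t-1}\le z_t\le x_t/L$. Along the segment from $z_{t-1}$ to $z_t$ we thus have $\partial_iF\ge g_{t,i}$, and so
$$F(z_t)-F(z_{t-1})\ge\frac1{9L}\sum_ix_{t,i}\,a_{t,i}\,g_{t,i}.$$

Subadditivity gives $f(X)\le(1+|X|/\kappa)\,\mathrm{OPT}$, and hence $F(z_{t_1})\le F(x_{t_1})\le5V$. Summing (9) over the block yields
$$\sum_{t=t_0}^{t_1}D_t=O(LV/s+\epsilon r)=O(\epsilon r),$$
because $LV/s=\sqrt{kL}=\epsilon r$. Summing over the blocks proves the lemma. ∎

**Proof of Lemma 5.** Frequencies lie in $[p/2,1]$. By Lemma 1(b), every element $i$ therefore satisfies
$$\sum_{t\in W}2\ln(1+a_{t,i}/2)\le2\ln(4/p)-\sum_{t\in W}2\ln(1-b_t/2).$$
By (1) and Lemma 2, $b_t\le q_t(e^{1/r}-1)\le(\frac3{16}+O(\epsilon))/r$. Also $\ln(4/p)\le L\le\epsilon H/r$. The right side is thus at most $(\frac3{16}+O(\epsilon))H/r$.

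Let $\phi_i(X)=\min\{\Delta f(X,i)/s,\epsilon\}$. By (1) and $v^+\ge e^{-1/r}v$,
$$a_{t,i}\ge(1-O(\epsilon))\,\mathbb E_{x_t}[u(1-u)v\,\phi_i].$$
The expectation is at most $\epsilon$, so the same lower bound, with a different constant, holds for $2\ln(1+a_{t,i}/2)$. Hence
$$\sum_{t\in W}\mathbb E_{x_t}[u(1-u)v\,\phi_i]\le\big(\tfrac3{16}+O(\epsilon)\big)\frac Hr.\tag{10}$$

Let $A^*$ be an optimal set. Order its elements, and let $c_i$ be the gain of $i\in A^*$ over its predecessors, so that $\sum_ic_i=\mathrm{OPT}$. Add the elements of $A^*$ to a set $X$ in this order. By submodularity, element $i$ gains at most $\min\{\Delta f(X,i),c_i\}$. Therefore
$$\frac{\mathrm{OPT}-f(X)}s\le\sum_{i\in A^*}\frac{\min\{\Delta f(X,i),c_i\}}s\le\sum_{i\in A^*}\Big(1+\frac{c_i}{\epsilon s}\Big)\phi_i(X).$$
By (2), the coefficients on the right sum to at most $\kappa+V/(\epsilon s)\le(1+2\epsilon)\kappa$.

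Multiply this inequality by $u(1-u)v$, take expectations, and sum over $W$ using (10). On the left, replace $f(X)$ by $\theta_t$. This costs at most $1$ per generation, because $z\sigma'(z)\le1$ for $z=(f(X)-\theta_t)/s$. The result is
$$\sum_{t\in W}\frac{(\mathrm{OPT}-\theta_t)\,h_t}s\le\big(\tfrac3{16}+O(\epsilon)\big)\frac{H\kappa}r+H.$$
The last term is absorbed because $r\le2\epsilon\kappa$. Since $\theta_t\le\theta''$ throughout $W$, the lemma follows. ∎
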